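# Local Stability and Exact Worst-Case Rate of the Basic Trust-Region Method at Minimizers of Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** To each local minimizer $x_*$ of a nonconstant real-analytic function $f$ we attach the least exponent $\beta_*\ge 0$ for which $(f-f(x_*))^{1+\beta_*}\|\nabla^2f\|\le K\|\nabla f\|^2$ near $x_*$. The minimizer may be singular and nonisolated. We study the Basic Trust-Region Algorithm with Cauchy decrease, model Hessians of bounded relative size, and a radius that expands by bounded factors after very successful steps. On runs staying near $x_*$, the objective error decays linearly if $\beta_*=0$ and as $O(k^{-1/\beta_*})$ otherwise. The latter rate is attained for every $f$ with $\beta_*>0$, once arbitrarily small relative errors in the Hessians are admitted. For exact Hessians and Cauchy points, it is attained on an open set of initial points when $x_*$ is strict with a nonzero singular Hessian. Under a small cap on the radius, we also prove stability and convergence of the iterates, for Cauchy points or for strict minimizers.

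**Keywords** Basic trust-region method · Degenerate minimizer · Stability · Łojasiewicz inequality · Worst-case convergence rate

**Mathematics Subject Classification** 90C30 · 90C26 · 49M37 · 32B20

## 1 Introduction

Trust-region methods [1, 2] are standard tools of smooth optimization. Muoi and Yen [3, Theorem 3.1] proved that the Basic Trust-Region Algorithm (BTR Algorithm) with Cauchy points is stable and R-linearly convergent near a nonsingular local minimizer. Rebjock and Boumal [4, Theorem 4.9] replaced nonsingularity by the Polyak–Łojasiewicz (PŁ) inequality, and they obtained superlinear convergence for truncated conjugate gradient steps in [5]. For $C^2$ functions, PŁ forces the minimizers to form a manifold with a positive definite normal Hessian [4].

Beyond PŁ, convergence of trust-region iterates has been derived from Łojasiewicz-type inequalities by Absil et al. [6] and by Noll and Rondepierre [7]. For a Łojasiewicz exponent $\theta>1/2$, the usual argument (see, e.g., [8]) bounds the objective error by $O(k^{-1/(2\theta-1)})$.

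In this paper, we determine the worst-case local rate at every local minimizer of an analytic function. It is governed by another exponent, $\beta_*\le2\theta-1$, which compares the Hessian with the gradient.

- Theorem 3.1 gives linear convergence or the rate $O(k^{-1/\beta})$ for $C^2$ functions satisfying two local inequalities, under the algorithmic conditions of Sect. 2. With a cap on the radius, it also gives stability for Cauchy points and at strict minimizers. It recovers the stability and linear convergence in [3] and in the Euclidean case of [4, Theorem 4.9]. It extends linear convergence to minimizers with zero Hessian and to singular sets of minimizers.
- Theorem 4.1 shows that $k^{-1/\beta_*}$ is attained for every analytic function with $\beta_*>0$. The slow run uses steps at least as good as the Cauchy point, and Hessians with an arbitrarily small relative error.
- Theorem 4.2 attains this rate with the exact algorithm of [3], on an open set of initial points, when the minimizer is strict and its Hessian is nonzero and singular.

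The idea that decaying curvature can offset a decaying gradient is known for gradient methods; see Mei et al. [9], Berahas et al. [10], and Vaswani and Babanezhad [11]. Our upper bound is in their spirit. Davis et al. [12] obtain nearly linear rates under fourth-order growth by a different method. Lower bounds for trust-region methods, such as those in [13], are obtained by constructing a bad function, whereas here the function is prescribed. The proof of Theorem 4.2 borrows Akaike's monotonicity argument [14] and the control function of Kurdyka et al. [15].

Section 2 describes the algorithm and gives two examples. Section 3 proves stability and the upper bounds, and Sect. 4 proves their exactness. Section 5 lists what remains open.

## 2 The Basic Trust-Region Algorithm

Let $f:\mathbb R^n\to\mathbb R$ be of class $C^2$, and let $x_*$ be a local minimizer. We put $e(x)=f(x)-f(x_*)$ and denote by $B_R$ the closed ball of radius $R$ centered at $x_*$. Matrices carry the operator norm. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

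**The BTR Algorithm.**

**Step 0.** Choose $x_0$, radii $0<\Delta_0\le\Delta_{\max}\le\infty$ with $\Delta_0$ finite, and constants $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3\le\gamma_4$.

**Step 1.** Put $g_k=\nabla f(x_k)$. If $g_k=0$, stop and extend the sequence as a constant. Otherwise, choose a symmetric matrix $H_k$ and put
$$\mathrm{pred}_k(s)=-\langle g_k,s\rangle-\tfrac12\langle s,H_ks\rangle .$$

**Step 2.** Choose $s_k$ with $\|s_k\|\le\Delta_k$.

**Step 3.** Put $\rho_k=[f(x_k)-f(x_k+s_k)]/\mathrm{pred}_k(s_k)$. If $\rho_k\ge\eta_1$, call the iteration *successful* and set $x_{k+1}=x_k+s_k$. Otherwise, set $x_{k+1}=x_k$.

**Step 4.** Set $\Delta_{k+1}=\min\{\mu_k\Delta_k,\Delta_{\max}\}$, where
$$\mu_k\in\begin{cases}[\gamma_3,\gamma_4]&\text{if }\rho_k\ge\eta_2\ \text{(a very successful iteration)},\\ [\gamma_1,1]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_1,\gamma_2]&\text{if }\rho_k<\eta_1.\end{cases}$$

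A sequence produced by any admissible choices is called a *run*. In [3], any $\mu_k\ge1$ is allowed in the first case. Our narrower range is customary, and it makes no difference in the setting of [3] (see Remark 3.1).

The *Cauchy step* $s_k^C$ maximizes $\mathrm{pred}_k$ among the vectors $-tg_k$, $t\ge0$, of norm at most $\Delta_k$. By [2, Lemma 4.3],
$$\mathrm{pred}_k(s_k^C)\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|H_k\|\}.\tag{1}$$
We use the following conditions, with constants $\kappa_H\ge1$ and $\kappa,\kappa'\in(0,1]$:

- **(A1)** $\|H_k\|\le\kappa_H\|\nabla^2f(x_k)\|$;
- **(A2)** $\mathrm{pred}_k(s_k)\ge\kappa\,\mathrm{pred}_k(s_k^C)$;
- **(A3)** $\mathrm{pred}_k(s_k)\ge\kappa'\|g_k\|\|s_k\|$.

Condition (A2) covers Cauchy, dogleg, truncated conjugate gradient and exact steps. Condition (A3), of the type used in [6], will serve only for stability at nonisolated minimizers. The choice $H_k=\nabla^2f(x_k)$, $s_k=s_k^C$ made in [3] satisfies all three conditions, with $\kappa'=1/2$. We call it the *exact Cauchy method*.

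Our assumptions on $f$ are two local inequalities, with $\theta\in(0,1)$, $\beta\ge0$ and $c_0,K>0$:
$$\|\nabla f\|\ge c_0e^{\theta},\tag{2}$$
$$e^{1+\beta}\|\nabla^2f\|\le K\|\nabla f\|^2.\tag{3}$$
The PŁ inequality is (2) with $\theta=1/2$. Since the Hessian is locally bounded, (2) with $\theta\ge1/2$ implies (3) with $\beta=2\theta-1$. The next two examples show that $\beta$ can be much smaller.

**Example 2.1** Let $f=\prod_{i=1}^m\|h_i\|^{2a_i}$, where the $a_i$ are positive integers and the $h_i$ are vector-valued $C^2$ maps. Assume that $h=(h_1,\dots,h_m)$ vanishes at $x_*$ and has a surjective derivative there. Put $\varrho=\min_i\|h_i\|$. At points near $x_*$ with $f>0$, we have $\|\nabla\log f\|\asymp1/\varrho$ and $\|\nabla^2\log f\|\le C/\varrho^2$. Hence (3) holds with $\beta=0$, and (2) holds with $\theta=1-1/(2\sum a_i)$. For $m\ge2$ the set of minimizers is not a manifold, so PŁ fails. The simplest instance is $f=x_1^2x_2^2$.

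**Example 2.2** Let $f=x_1^4+x_2^6$ and $t=|x_1|^3+|x_2|^5$. Near the origin, $\|\nabla f\|\asymp t$, $f\le Ct^{6/5}$ and $\|\nabla^2f\|\le Ct^{2/3}$. The last two bounds are of exact order on the curve $x_1^3=x_2^5$. So the least $\theta$ is $5/6$ and the least $\beta$ is $1/9$. The Łojasiewicz estimate gives $f(x_k)=O(k^{-3/2})$, while the worst-case rate will turn out to be $k^{-9}$.

## 3 Local Convergence and Stability

Throughout this section, we assume that $e\ge0$, (2) and (3) hold on $B_{2R}$. Define
$$w(x)=\frac{e(x)^{1+\beta}}{\|\nabla f(x)\|}\quad\text{if }e(x)>0,\qquad w(x)=0\quad\text{if }e(x)=0.$$
By (2), $w\le e^{1+\beta-\theta}/c_0$. Thus $w$ is continuous, and it is bounded on $B_{2R}$ by some $\bar w>0$. The first lemma shows that $w(x)$ is a length on which the model can be trusted.

**Lemma 3.1** *The function $w$ is Lipschitz on $B_R$, with some constant $\Lambda$. There are $b,M>0$ such that, if $x\in B_R$, $e(x)>0$ and $\|y-x\|\le bw(x)$, then*
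$$\|\nabla f(y)\|\le2\|\nabla f(x)\|,\qquad\|\nabla^2f(y)\|\le M\|\nabla f(x)\|/w(x).\tag{4}$$

*Proof* Where $e>0$, (3) gives $\|\nabla w\|\le(1+\beta)e^\beta+K$. Since $w$ is continuous and vanishes elsewhere, it is Lipschitz on the convex set $B_R$.

Put $M=2^{3+\beta}K$. Choose $b$ with $Mb\le1/2$, $b\bar w\le R$ and $be^\beta\le1/8$ on $B_R$. Move from $x$ toward $y$ for as long as $e\ge e(x)/2$ and $\|\nabla f\|\le2\|\nabla f(x)\|$. On this segment, (3) yields the Hessian bound in (4). Integration then gives
$$\|\nabla f\|\le\tfrac32\|\nabla f(x)\|,\qquad e\ge e(x)-2b\,e(x)^{1+\beta}\ge\tfrac34e(x).$$
Both conditions hold with a strict margin, so the segment reaches $y$. ∎

**Lemma 3.2** *Consider a run that satisfies* (A1) *and* (A2) *and stays in $B_R$. There is $Y>0$, independent of the run, such that $w(x_k)\le Y\Delta_k$ for all $k$.*

*Proof* We may assume that $e(x_k)>0$. Write $w_k=w(x_k)$. By (1), (4), (A1) and (A2),
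$$\mathrm{pred}_k(s_k)\ge\frac\kappa2\|g_k\|\min\Big\{\Delta_k,\frac{w_k}{\kappa_HM}\Big\}.\tag{5}$$
Put $b_1=\min\{b,\ \kappa(1-\eta_2)/(M(1+\kappa_H))\}$. If $\Delta_k\le b_1w_k$, the minimum in (5) equals $\Delta_k$. Taylor's formula and (4) then give
$$|\rho_k-1|\le\frac{\frac12(1+\kappa_H)M\|g_k\|\Delta_k^2/w_k}{\frac\kappa2\|g_k\|\Delta_k}\le1-\eta_2,$$
so the iteration is very successful.

Let $z_k=w_k/\Delta_k$ and $Y_1=\max\{1/b_1,\Lambda/(\gamma_3-1)\}$. If $\Delta_{k+1}=\Delta_{\max}$, then $z_{k+1}\le\bar w/\Delta_0$. Otherwise, the Lipschitz property gives $z_{k+1}\le(z_k+\Lambda)/\mu_k$, and there are two cases.

- If $z_k\ge Y_1$, then $\mu_k\ge\gamma_3$, and so $z_{k+1}\le z_k$.
- If $z_k<Y_1$, then $z_{k+1}\le(Y_1+\Lambda)/\gamma_1$.

By induction, $Y=\max\{\bar w/\Delta_0,(Y_1+\Lambda)/\gamma_1\}$ has the required property. ∎

We can now prove our extension of [3, Theorem 3.1].

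**Theorem 3.1** *Let $f$ be of class $C^2$, and let $e\ge0$, (2) and (3) hold on $B_{2R}$. Consider runs satisfying* (A1) *and* (A2).

(i) *There are $C>0$ and $\lambda\in(0,1)$ such that every run staying in $B_R$ satisfies, for $k\ge1$,*
$$e(x_k)\le C\lambda^k\ \text{ if }\beta=0,\qquad e(x_k)\le Ck^{-1/\beta}\ \text{ if }\beta>0.$$

*Suppose, in addition, that $\Delta_{\max}\le R/2$, and that either* (A3) *holds or $x_*$ is the only zero of $e$ in $B_{2R}$.*

(ii) *For every $\delta_1\in(0,R/2]$ there is $\delta>0$ such that every run starting in $B_\delta$ stays in $B_{\delta_1}$.*

(iii) *Each such run converges to a local minimizer $x_\infty$ with $e(x_\infty)=0$, and $\|x_k-x_\infty\|\le Ce(x_k)^{1-\theta}$. In particular, the convergence is R-linear if $\beta=0$.*

*Proof* (i) Write $e_k=e(x_k)$ and assume that $e_k>0$. By (5) and Lemma 3.2, there is $c_1\in(0,1)$ such that every successful iteration satisfies
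$$e_k-e_{k+1}\ge c_1\|g_k\|w_k=c_1e_k^{1+\beta}.$$
Let $j_k$ be the number of successful iterations among the first $k$. Then
$$e_k\le(1-c_1)^{j_k}e_0\ \text{ if }\beta=0,\qquad e_k^{-\beta}\ge\beta c_1j_k\ \text{ if }\beta>0.\tag{6}$$
Lemma 3.2 and the boundedness of $\nabla f$ on $B_R$ also give
$$e_k^{1+\beta}=\|g_k\|w_k\le C\Delta_k\le C\Delta_0\gamma_4^{j_k}\gamma_2^{k-j_k}.\tag{7}$$
Choose $\tau\in(0,1)$ with $\gamma_4^\tau\gamma_2^{1-\tau}<1$. If $j_k\ge\tau k$, the claim follows from (6). Otherwise, it follows from (7).

(ii), (iii) If $x_k\in B_{R/2}$, then $x_{k+1}\in B_R$. Suppose first that (A3) holds. Following Łojasiewicz's argument as in [6], we get from (2) that
$$e_k-e_{k+1}\ge\eta_1\kappa'c_0e_k^\theta\|x_{k+1}-x_k\|.$$
By concavity,
$$\|x_{k+1}-x_k\|\le C\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big).\tag{8}$$
Summation and induction give $\|x_k-x_0\|\le Ce_0^{1-\theta}$ for all $k$ when $\delta$ is small. This proves (ii). Summing (8) from $k$ onward and using (i) proves (iii).

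Now suppose that $x_*$ is the only zero of $e$ in $B_{2R}$. By (2), the gradient descent curve starting at a point $x$ near $x_*$ has length at most $e(x)^{1-\theta}/(c_0(1-\theta))$. It therefore stays in $B_{2R}$ and ends at $x_*$. By compactness, $\|x-x_*\|\le Ce(x)^{1-\theta}$ on all of $B_R$. Since $e_k\le e_0$, (ii) follows by induction, and (iii) follows from (i). ∎

**Remark 3.1** Under PŁ, (3) holds with $\beta=0$. The Morse–Bott property established in [4] then gives $\langle\nabla f,\nabla^2f\,\nabla f\rangle\ge c\|\nabla f\|^2$ near $x_*$. So the steps of the exact Cauchy method have length $O(\|g_k\|)$, are very successful, and do not reach the trust-region boundary. The run is thus independent of the expansion factors and of the cap. Consequently, Theorem 3.1 contains the stability and linear convergence statements of [3] and of [4, Theorem 4.9] in $\mathbb R^n$. We do not track the contraction factors given there.

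We end this section by showing that, in general, (ii) needs a cap on the radius.

**Example 3.1** Let $f=P-\|x\|^6$, where $P=a^4x_1^4-a^2x_1^2x_2^2+x_2^4$. The form $P$ is positive definite, so (2) and (3) hold near the origin with $\theta=3/4$ and $\beta=0$. At $z=(1/(3a),1)$,
$$\langle\nabla P,\nabla^2P\,\nabla P\rangle=-\tfrac23\big(\tfrac{14}{27}\big)^2a^4+O(a^2),$$
which is negative for large $a$. For such $a$ and small $t>0$, the Cauchy step from $x_0=tz$ has length $\Delta_0$. Take $\Delta_0$ so large that $f<0$ on the sphere of radius $\Delta_0$. As $t\to0$, the predicted decrease tends to zero, while the actual decrease stays bounded away from zero. The step is accepted, and stability fails.

## 4 Exactness of the Convergence Rate

From now on, $f$ is real-analytic and nonconstant near $x_*$. Let $p\ge2$ be the degree of the lowest-order nonzero term $P$ in the Taylor series of $e$ at $x_*$. "Subanalytic" will mean globally subanalytic. We use the following standard facts.

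- **(F1)** Near $x_*$, (2) holds for some $\theta\in[1/2,1)$, and $\|x-x_*\|\|\nabla f(x)\|\ge c\,e(x)$ [15, (1.1) and Lemma 4.3].
- **(F2)** A subanalytic function of one variable has a convergent Puiseux expansion at $0^+$, which can be differentiated term by term. In a subanalytic family of such functions, only finitely many leading exponents occur [16].
- **(F3)** If $X$ is subanalytic and $\bar x\in\overline X\setminus X$, there is a subanalytic arc $\xi(r)\in X$, defined for small $r>0$, with $\|\xi(r)-\bar x\|=r$ [16]. By (F2), $\xi'(r)$ and $(\xi(r)-\bar x)/r$ tend to the same unit vector.

For small $R$ and $t>0$, put
$$\chi_R(t)=\max\{\|\nabla^2f(x)\|/\|\nabla f(x)\|^2:\ x\in B_R,\ e(x)=t\}.$$
By (F1), this number is finite. It is positive for small $t$, since $\nabla^2f$ vanishes on no open set. By (F2), $\chi_R(t)\sim c_Rt^{-b_R}$ as $t\to0$. The rational number $b_R$ is nondecreasing in $R$ and takes finitely many values, so it equals a constant $b_*$ for small $R$.

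**Definition 4.1** The *curvature exponent* of $f$ at $x_*$ is $\beta_*=\max\{b_*-1,0\}$.

Thus $\beta_*$ is rational, $\beta_*\le2\theta-1$, and $\beta_*$ is the least $\beta\ge0$ for which (3) holds near $x_*$. In particular, Theorem 3.1 always applies with $\beta=\beta_*$.

Below, we write $\beta=\beta_*$. We take $R$ so small that $b_R=b_*$, the assumptions of Sect. 3 hold, and $\|D^pf\|\ge c$ on $B_{2R}$. Our first step is a blow-up at the scale $w$.

**Lemma 4.1** *Let $y_i\in B_R$ satisfy $0<e(y_i)\to0$, and put*
$$F_i(z)=\frac{f(y_i+w(y_i)z)-f(y_i)}{e(y_i)^{1+\beta}}.$$
*Then $w(y_i)^{p-1}\le C\|\nabla f(y_i)\|$, and a subsequence of $\{F_i\}$ converges to a polynomial in $C^2$ on compact sets.*

*Proof* Write $w_i=w(y_i)\to0$ and $a_i=w_i^{p-1}/\|\nabla f(y_i)\|$. Let $Q_i$ be the Taylor polynomial of $F_i$ at $0$ of degree $p$, and fix a norm on such polynomials. Since $D^pF_i(0)=a_iD^pf(y_i)$, we have $\|Q_i\|\ge ca_i$. On compact sets, the $C^2$ norm of $F_i-Q_i$ is $O(a_iw_i)=o(\|Q_i\|)$.

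By (4), $|F_i|\le2b$ on the ball $\|z\|\le b$. Hence $\|Q_i\|$ and $a_i$ are bounded, and both claims follow. ∎

**Lemma 4.2** *Let $F$ be a polynomial of degree at least two with $\|\nabla^2F\|\le K\|\nabla F\|^2$ on $\mathbb R^n$, and let $\tau>0$. Then there is a point at which $\nabla^2F\,\nabla F\ne0$ and*
$$\langle\nabla F,\nabla^2F\,\nabla F\rangle>-\tau^2\|\nabla^2F\|\|\nabla F\|^2.\tag{9}$$

*Proof* The polynomial $\|\nabla F\|^2$ is unbounded. So its gradient $2\nabla^2F\,\nabla F$ is nonzero on a dense set. Since (9) is an open condition, it suffices to satisfy (9) somewhere. Suppose that it fails everywhere.

Let $N_0=\inf\|\nabla F\|$, and choose $z_i$ with $\|\nabla F(z_i)\|\to N_0$. By the assumed inequality, $\nabla F$ is uniformly bounded on balls of a fixed radius around the $z_i$. Hence a subsequence of $F(z_i+\cdot)-F(z_i)$ converges to a polynomial $G$. This polynomial has the same top-degree part as $F$ and satisfies $\|\nabla^2G\|\le K\|\nabla G\|^2$. It violates (9) everywhere, and $\|\nabla G\|\ge\|\nabla G(0)\|=N_0$.

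We have $N_0>0$. Indeed, if $\nabla G$ vanished at $0$ to order $j\ge1$, then $\nabla^2G$ would vanish to order exactly $j-1<2j$, contrary to $\|\nabla^2G\|\le K\|\nabla G\|^2$.

The polynomial $Q=\|\nabla G\|^2-N_0^2$ is nonnegative, is not identically zero, and vanishes at $0$. Its order $m$ at $0$ is therefore even. The failure of (9) gives
$$\langle\nabla G,\nabla Q\rangle\le-2\tau^2N_0^2\|\nabla^2G\|\le0.$$
The left-hand side is $O(\|z\|^{m-1})$. A nonpositive polynomial cannot have odd order, so it is $O(\|z\|^m)$. It follows that $\nabla^2G=O(\|z\|^m)$, and then $\nabla Q=2\nabla^2G\,\nabla G=O(\|z\|^m)$. This contradicts the definition of $m$. ∎

The following theorem is the converse of Theorem 3.1(i).

**Theorem 4.1** *Let $x_*$ be a local minimizer of a nonconstant analytic function, with $\beta_*>0$. Fix $\varepsilon>0$, a neighborhood $V$ of $x_*$, and any parameters and radius rule of the BTR Algorithm. Then there is a convergent run in $V$ such that, for all $k$,*
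$$\|H_k-\nabla^2f(x_k)\|\le\varepsilon\|\nabla^2f(x_k)\|,\qquad\mathrm{pred}_k(s_k)\ge\mathrm{pred}_k(s_k^C),\qquad\rho_k=1,$$
*and $e(x_k)\asymp k^{-1/\beta_*}$ as $k\to\infty$.*

*Proof* Take $R$ with $B_{2R}\subset V$, and put $\tau=\varepsilon/3$. Where $\nabla f\ne0$, write $d(x)=\nabla f/\|\nabla f\|$ and $L(x)=\|\nabla^2f\|$.

*Step 1: an extremal arc.* Since $\chi_R(t)\sim c_Rt^{-1-\beta}$, there are $y_i\in B_R$ with $0<e(y_i)\to0$ and $e(y_i)^{1+\beta}L(y_i)\ge c\|\nabla f(y_i)\|^2$. Pass to a subsequence along which $F_i\to F$, as in Lemma 4.1. Then $\|\nabla^2F(0)\|\ge c$. Because $\beta>0$,
$$e(y_i+w_iz)/e(y_i)=1+e(y_i)^\beta F_i(z)\to1.$$
So (3) passes to the limit and gives $\|\nabla^2F\|\le K\|\nabla F\|^2$ on $\mathbb R^n$.

Let $z$ be the point provided by Lemma 4.2. For some $c_2>0$ and all large $i$, the points $y_i+w_iz$ belong to the subanalytic set
$$X=\{x\in B_{2R}:\ e>0,\ \ e^{1+\beta}\|\nabla^2f\,d\|\ge c_2\|\nabla f\|^2,\ \ \langle d,\nabla^2f\,d\rangle\ge-\tau^2L\}.$$
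They accumulate at a point $\bar x$ with $e(\bar x)=0$. Let $\xi$ be an arc in $X$ ending at $\bar x$, as in (F3). By (F2) and (3), along this arc,
$$e\sim ar^l\quad(a,l>0),\qquad\|\nabla f\|^2/L\asymp e^{1+\beta}.\tag{10}$$
Moreover, the limits $v=\lim\xi'$, $\bar d=\lim d$ and $A=\lim\nabla^2f/L$ exist as $r\to0$. They satisfy
$$\|A\|=1,\qquad A\bar d\ne0,\qquad\langle\bar d,A\bar d\rangle\ge-\tau^2.$$

We claim that $Av=0$. Differentiating the Puiseux expansions of $\nabla f(\xi(r))$ and $e(\xi(r))$ gives $\|\nabla^2f\,\xi'\|\le C\|\nabla f\|/r$ and $\|\nabla f\|\ge ce/r$. Together with (10), this yields
$$\frac{\|\nabla^2f\,\xi'\|}{L}\le\frac{Ce^{1+\beta}}{r\|\nabla f\|}\le Ce^\beta\to0,$$
which proves the claim.

*Step 2: the Hessian perturbation.* Since $Av=0$ and $A\bar d\neq0$, we can write $\bar d=\langle\bar d,v\rangle v+\omega u$, where $\omega>0$ and $u$ is a unit vector orthogonal to $v$. Then $\langle\bar d,A\bar d\rangle=\omega^2\langle u,Au\rangle\ge-\omega^2$. Hence
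$$\langle\bar d,A\bar d\rangle\ge-\min\{\tau^2,\omega^2\}\ge-\tau\omega.$$
Put $E=\tau(\bar du^{\mathsf T}+u\bar d^{\mathsf T})$. Then
$$\|E\|\le2\tau,\qquad\langle v,(A+E)v\rangle=0,\qquad\langle\bar d,(A+E)\bar d\rangle\ge\tau\omega.\tag{11}$$

*Step 3: the run.* Let $T>0$ be a constant to be fixed below, and let $r_0$ be small. Define
$$r_{k+1}=r_k-Tr_k^{1+l\beta},\qquad x_k=\xi(r_k),\qquad s_k=x_{k+1}-x_k,\qquad L_k=L(x_k).$$
All asymptotic relations below are taken as $r_k\to0$ with $T$ fixed. They are therefore uniform in $k$ as $r_0\to0$. We have $r_{k+1}/r_k\to1$ and $s_k/\|s_k\|\to-v$, and
$$D_k:=f(x_k)-f(x_{k+1})\sim alT\,r_k^{l(1+\beta)}.\tag{12}$$
Integrating $\langle\nabla f,\xi'\rangle$ over $[r_{k+1},r_k]$ shows that both $D_k$ and $-\langle g_k,s_k\rangle$ are equal to $\|g_k\|\|s_k\|(\langle\bar d,v\rangle+o(1))$. In particular, (10) and (12) give $\|g_k\|^2/L_k=O(D_k)=O(\|g_k\|\|s_k\|)$. Thus $\|g_k\|=O(L_k\|s_k\|)$, and
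$$D_k+\langle g_k,s_k\rangle=o(L_k\|s_k\|^2).\tag{13}$$

Set $H_k=\nabla^2f(x_k)+L_k(E+\nu_kI)$, where $\nu_k$ is the unique number for which $\mathrm{pred}_k(s_k)=D_k$. By (13) and the middle relation in (11), $\nu_k=o(1)$. So the relative error of $H_k$ is at most $3\tau=\varepsilon$, and $\rho_k=1$.

The last relation in (11) gives $\langle g_k,H_kg_k\rangle\ge\frac12\tau\omega L_k\|g_k\|^2$ for small $r_0$. Whatever the radius, it follows that
$$\mathrm{pred}_k(s_k^C)\le\frac{\|g_k\|^2}{\tau\omega L_k}\le C_1r_k^{l(1+\beta)},$$
where $C_1$ does not depend on $T$. Fix $T$ with $alT>2C_1$, and then take $r_0$ small. By (12), $\mathrm{pred}_k(s_k)\ge\mathrm{pred}_k(s_k^C)$.

All iterations are very successful, so $\|s_k\|\le\Delta_0\le\Delta_k$ for small $r_0$. Thus $\{x_k\}$ is a run, and it converges to $\bar x$. Finally, $r_k\sim(l\beta Tk)^{-1/(l\beta)}$, and (10) gives $e(x_k)\asymp k^{-1/\beta}$. ∎

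**Corollary 4.1** *Let $x_*$ be a local minimizer of a nonconstant analytic function, let $\kappa_H>1$, and let $R$ be small. Consider the runs that satisfy* (A1) *and* (A2) *and stay in $B_R$. Their objective errors all tend to zero R-linearly if and only if $\beta_*=0$. If $\beta_*>0$, then the supremum of $e(x_k)$ over these runs is $\asymp k^{-1/\beta_*}$.*

*Proof* Combine Theorem 3.1(i) with Theorem 4.1 for $\varepsilon=\kappa_H-1$. ∎

At a strict local minimizer, $\beta_*$ can be estimated by two simpler numbers. Put $x_*=0$. By (F2),
$$\psi(r):=\min_{\|x\|=r}e(x)\sim ar^q$$
for some $a>0$ and some rational $q\ge p$. Equality $q=p$ holds exactly when $P$ is positive definite. By (F1), (2) holds with $\theta=1-1/q$. By (F3) and the Lagrange multiplier rule, there is an arc $\xi$ with
$$\|\xi(r)\|=r,\qquad e(\xi(r))=\psi(r),\qquad\nabla f(\xi(r))=\psi'(r)\,\xi(r)/r.\tag{14}$$

**Proposition 4.1** *At a strict local minimizer of an analytic function,*
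$$\frac{q-p}{q(p-1)}\le\beta_*\le\frac{q-p}{q}.$$
*In particular, $\beta_*=0$ if and only if $P$ is positive definite, and $\beta_*=1-2/q$ if $\nabla^2f(x_*)\ne0$.*

*Proof* We have $\|\nabla^2f\|\le C\|x\|^{p-2}\le Ce^{(p-2)/q}$ and $\|\nabla f\|^2\ge ce^{2-2/q}$. These give (3) with $\beta=1-p/q$. On the arc (14), $\|\nabla f\|\asymp r^{q-1}$ and $w\asymp r^{1+q\beta_*}$. Lemma 4.1 then gives $(1+q\beta_*)(p-1)\ge q-1$, which is the lower bound. ∎

We now return to the algorithm of [3], with no Hessian error and no freedom in the step.

**Theorem 4.2** *Let $x_*$ be a strict local minimizer of an analytic function, and suppose that $\nabla^2f(x_*)$ is nonzero and singular. Consider the exact Cauchy method with any radius rule that does not decrease the radius after very successful iterations. There is an open set of initial points, with $x_*$ in its closure, from which*
$$\|x_k-x_*\|\asymp k^{-1/(q-2)},\qquad e(x_k)\asymp k^{-q/(q-2)}=k^{-1/\beta_*}.$$

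*Proof* Here $p=2<q$. Scaling $f$ does not change the run. So we assume that $x_*=0$, $f(0)=0$, and that $A=\nabla^2f(0)$ has norm one. Let $\Pi$ be the orthogonal projection onto $\ker A$.

*Step 1: the zigzag persists.* For a symmetric matrix $H$ and a unit vector $d$, put $\sigma(H,d)=\|Hd-\langle d,Hd\rangle d\|$. This function is Lipschitz on bounded sets. Since $0\preceq A\preceq I$,
$$\sigma(A,d)^2\le\langle d,Ad\rangle-\langle d,Ad\rangle^2\le\tfrac14.$$
The equality $\sigma(A,d)=1/2$ forces $\langle d,Ad\rangle=\|\Pi d\|^2=1/2$. By compactness, there is $\zeta\in(0,1/8)$ such that
$$\|H-A\|\le\zeta,\ \ \sigma(H,d)\ge\tfrac12-2\zeta\quad\Longrightarrow\quad\tfrac14\le\langle d,Hd\rangle\le2,\ \ \|\Pi d\|\ge\tfrac12.\tag{15}$$

Write $d_k=g_k/\|g_k\|$ and $\sigma_k=\sigma(H_k,d_k)$. Let $x_0$ be small, with $g_0\ne0$ and $\sigma_0>1/2-\zeta$. We show by induction that $g_k\ne0$, that $\sigma_k\ge1/2-2\zeta$, and that $\|x_k-x_0\|\le Cf(x_0)^{1/q}$.

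Assume this up to index $k$, with all earlier iterations very successful. By (15), the Cauchy step lies inside the trust region, and
$$s_k=-t_kg_k,\qquad t_k=1/\langle d_k,H_kd_k\rangle\in[\tfrac12,4].$$
The predicted decrease is $\frac12\|g_k\|\|s_k\|\ge\frac18\|s_k\|^2$, and the model error is $O(\|s_k\|^3)$. So the iteration is very successful, and
$$f(x_k)-f(x_{k+1})\ge\tfrac14\|g_k\|\|s_k\|\ge\tfrac18\|g_k\|^2.\tag{16}$$
As in (8), we obtain $\sum_{j\le k}\|s_j\|\le Cf(x_0)^{1/q}$.

Next, $g_k+H_ks_k=\|s_k\|\sigma_kd'$, where $d'$ is a unit vector orthogonal to $d_k$ with $\langle d_k,H_kd'\rangle=-\sigma_k$. This gives Akaike's inequality $\sigma(H_k,d')\ge\sigma_k$. Since $g_{k+1}=g_k+H_ks_k+O(\|s_k\|^2)$, we have $g_{k+1}\ne0$ and $d_{k+1}=d'+O(\|s_k\|)$. Hence $\sigma_{k+1}\ge\sigma_k-C\|s_k\|$. Summing these inequalities closes the induction for small $x_0$.

From (16) and (2), we get $f(x_k)-f(x_{k+1})\ge cf(x_k)^{2-2/q}$. Therefore,
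$$c\|x_k\|^q\le f(x_k)\le Ck^{-q/(q-2)}.\tag{17}$$

*Step 2: reduction to the kernel.* For small $y\in\ker A$, let $h(y)\in(\ker A)^\perp$ be the analytic solution of $(I-\Pi)\nabla f(y+h(y))=0$ with $h(0)=0$. Put $\varphi(y)=f(y+h(y))\ge0$. Then $\nabla\varphi(y)=\Pi\nabla f(y+h(y))$ and $\nabla^2\varphi(0)=0$.

Near $0$, the function $f$ is strongly convex along $(\ker A)^\perp$. So, for $y=\Pi x$,
$$\varphi(y)\le f(x),\qquad\|x-y-h(y)\|\le C\|\nabla f(x)\|.$$
Put $y_k=\Pi x_k$. Since $\Pi\nabla^2f(x)=O(\|x\|)$, we get $\Pi g_k=\nabla\varphi(y_k)+O(\|x_k\|\|g_k\|)$. By (15), $\|g_k\|\le2\|\Pi g_k\|$. Using also $\nabla^2\varphi(0)=0$, we find that every $y\in[y_k,y_{k+1}]$ satisfies $\nabla\varphi(y)\neq0$ and
$$\|y_{k+1}-y_k+t_k\nabla\varphi(y)\|\le o(1)\|\nabla\varphi(y)\|.\tag{18}$$
Here $o(1)$ is uniform in $k$ as $x_0\to0$. In particular, these segments avoid $0$, and
$$\|y_{k+1}-y_k\|^2\le8\,[\varphi(y_k)-\varphi(y_{k+1})].\tag{19}$$

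*Step 3: a trapping region.* Put $\Phi(y)=\varphi(y)/\|y\|^q$. By [15, Proposition 5.1], only finitely many numbers are limits of $\Phi(y)$ along sequences $y\to0$ with $\|y\|\|\nabla\Phi(y)\|\to0$. Choose $a_1>a$ outside this finite set. On $\Sigma=\{\Phi=a_1\}$, near $0$, the vector
$$N=\|y\|^q\nabla\Phi=\nabla\varphi-qa_1\|y\|^{q-2}y$$
then satisfies $\|N\|\ge c\|y\|^{q-1}$. Hence $\|\nabla\varphi\|\le C\|N\|$ there.

We also have $\langle N,y\rangle=o(\|N\|\|y\|)$ on $\Sigma$ as $y\to0$. Otherwise, (F3) would give an arc in $\Sigma$ along which $|\langle N,y\rangle|\ge c\|N\|\|y\|$. This is impossible, because $N$ is orthogonal to the tangent of the arc, which is asymptotically radial. It follows that, on $\Sigma$ near $0$,
$$\langle N,\nabla\varphi\rangle=\|N\|^2+qa_1\|y\|^{q-2}\langle N,y\rangle\ge\tfrac12\|N\|^2\ge c\|N\|\|\nabla\varphi\|.$$
By (18), the derivative of $\Phi$ along the polygonal path through the $y_k$ is negative wherever this path meets $\Sigma$. Consequently, if $\Phi(y_0)<a_1$, then $\Phi(y_k)<a_1$ for all $k$.

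*Step 4: the lower bound.* Suppose that $\Phi(y_0)<a_1$. By (19), $\|y_{j+1}-y_j\|^2\le8a_1\|y_j\|^q$. Since $q>2$, this gives $\|y_{j+1}\|\ge\|y_j\|/2$. For large $k$, let $j<k$ be the last index with $\|y_j\|\ge2\|y_k\|$. Then $\|y_j\|\le4\|y_k\|$. The Cauchy–Schwarz inequality and (19) yield
$$\|y_k\|^2\le\|y_j-y_k\|^2\le8k\,\varphi(y_j)\le8a_1k\,(4\|y_k\|)^q.$$
Thus $\|x_k\|\ge\|y_k\|\ge ck^{-1/(q-2)}$. Together with (17), this proves both rates.

*Step 5: initial points.* The requirements $g_0\ne0$, $\sigma_0>1/2-\zeta$, $\Pi x_0\ne0$ and $\Phi(\Pi x_0)<a_1$ are open. It remains to meet them arbitrarily close to $0$.

Let $\xi$ be the arc (14). Since $q>2$, the limit $v$ of $\xi(r)/r$ lies in $\ker A$. Take a unit vector $u$ with $Au=u$, and put $x_0=\xi(r)+\psi'(r)u$. As $r\to0$,
$$g_0=\psi'(r)(v+u+o(1)),\qquad f(x_0)=\psi(r)+O(\psi'(r)^2)\sim ar^q,\qquad\|\Pi x_0\|\sim r.$$
Hence $\sigma_0\to1/2$ and $\Phi(\Pi x_0)\le a+o(1)<a_1$, as required. ∎

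Theorem 4.2 gives a converse of [3, Theorem 3.1]. At a strict local minimizer of an analytic function with $\nabla^2f(x_*)\ne0$, the exact Cauchy method converges R-linearly to $x_*$ from all nearby points if and only if $\nabla^2f(x_*)$ is positive definite. By Theorem 3.1 and Proposition 4.1, the assumption $\nabla^2f(x_*)\neq0$ cannot be dropped.

## 5 Conclusions

We have shown that the curvature exponent determines the worst-case local rate of the BTR Algorithm at every local minimizer of a nonconstant analytic function, for the class of runs in Corollary 4.1. That class admits inexact Hessians and all steps with Cauchy decrease.

For the exact Cauchy method, the upper bound holds at every such minimizer under the radius rule of Sect. 2. We have proved the matching lower bound only at strict minimizers with a nonzero Hessian. Whether this particular method can be faster than $k^{-1/\beta_*}$ from all nearby initial points in the remaining cases is open. The question raised in [3] about constrained problems is not addressed here.
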